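# Dispersion operators and a resistant Karhunen–Loève theorem

Claude

*Autonomous unpublished manuscript*

## Summary

The leading eigenfunctions of a covariance operator give the best finite-dimensional approximation of a random function. We ask whether those of a dispersion operator, its resistant substitute, retain this property for the typical curves when atypical curves are present. For Hilbert–Schmidt dispersion operators with a convex loss of at most quadratic growth, they do not. If a Gaussian process has eigenvalues of order $j^{-a}$, an arbitrarily small proportion of curves lying arbitrarily near the mean can raise the $K$-term mean squared error from order $K^{1-a}$ to at least order $(K\log^2K)^{(1-a)/a}$. We then replace the Hilbert–Schmidt norm by an asymmetric trace norm. The problem remains convex, its solutions have rank at most $K$ for every distribution, and their ranges satisfy an assumption-free inequality that compares them, curve by curve, with roughness-penalty smoothers. The optimal rate $K^{1-a}$ follows for every $K$ up to the sample size, whatever the atypical curves are. This requires that the typical curves satisfy a fourth-moment condition and form a fixed positive fraction of the sample, and that the error of the centre be bounded. The guarantees concern the range and not the eigenvalues. Comparison with a finite-dimensional subspace costs a logarithmic factor, which cannot be removed for this operator.

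*Some key words:* Dispersion operator; Functional principal component; Karhunen–Loève expansion; M-estimation; Oracle inequality; Trace norm.

## 1. Introduction

Most analyses of functional data begin by projecting the curves on a few eigenfunctions of their covariance operator. This is justified by the Karhunen–Loève theorem: no subspace of the same dimension has a smaller mean squared error, and the smoother the curves, the faster the error decays. Since the covariance is easily distorted by atypical curves, several substitutes are in use, among them the spherical covariance operator (Locantore et al., 1999; Gervini, 2008) and estimators based on robust scales (Bali et al., 2011; Boente & Salibian-Barrera, 2015). Kraus & Panaretos (2012) introduced dispersion operators, defined by convex M-estimation of the location of the tensor square of a centred curve. The spatial version, also called the median covariation matrix, was developed further by Cardot & Godichon-Baggioni (2017) and Godichon-Baggioni & Robin (2022). Under a symmetry condition it has the same eigenfunctions as the covariance. Kraus & Panaretos truncate their two-sample test to its leading eigenfunctions, and their motivation includes atypical curves that lie near the mean but oscillate in an unusual way. It seems not to have been asked how well these eigenfunctions approximate the typical curves when such atypical curves are present.

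Related questions have been studied for multivariate data. The convex programmes of Zhang & Lerman (2014) and Lerman et al. (2015) recover a subspace under conditions that balance the inliers against the outliers. Hardt & Moitra (2013) and Zhang (2016) obtain exact recovery when the inliers lie in a subspace and the data are otherwise in general position. The closest result for arbitrary outliers is due to Bhaskara & Kumar (2018); see also Deshpande & Pratap (2020). Given a rank $k$ and the number of outliers, their randomized algorithm discards slightly more than that number of points and returns a subspace whose dimension is a multiple of $k$. The total squared residual of the retained points is close to that of the best rank-$k$ fit to the inliers. This is a bound on a sum, for a prescribed rank and contamination level, and the subspace is not the range of an M-functional.

In this paper we show that the dispersion operators of Kraus & Panaretos (2012) can lose most of the benefit of smoothness under arbitrarily slight contamination, and that a change of norm in their definition repairs the defect. The modified operator has finite rank without being truncated. Its range satisfies an oracle inequality for individual curves, valid for every distribution on a separable Hilbert space. The same range serves for all bases, all degrees of smoothness and all subpopulations, none of which need be specified. To our knowledge, no such guarantee was available for a convex M-estimator. It yields the Karhunen–Loève rate for polynomially decaying spectra, under a fourth-moment condition, even when the typical curves are a minority. It does not yield exact recovery of a finite-dimensional model, so in that case it does not supersede the results above.

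## 2. Approximation based on dispersion operators

### 2·1. *Hilbert–Schmidt dispersion operators*

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, with identity operator $\mathscr I$. We write $\pi_V$ for the projection on a subspace $V$, $\preceq$ for the usual order of self-adjoint operators, and $\mathscr P(x;\mu)=(x-\mu)\otimes(x-\mu)$. The typical curves have a law $\mathsf P_0$ with expansion

$$X=\mu_0+\sum_{j=1}^\infty\lambda_j^{1/2}\beta_j\varphi_j. \tag{1}$$

Here $\{\varphi_j\}$ is an orthonormal basis, $\lambda_1\ge\lambda_2\ge\cdots$ are summable, and the $\beta_j$ are uncorrelated with mean zero and variance one. The coefficients are called sign-symmetric if their joint law is unchanged when any one of them changes sign. The error of a centre $\mu$ and a subspace $L$ is

$$e(L,\mu)=E_{\mathsf P_0}\{\operatorname{dist}(X-\mu,L)^2\}.$$

Its minimum over $\mu$ and $\dim L\le K$ is $\sum_{j>K}\lambda_j$. If $\lambda_j\asymp j^{-a}$ with $a>1$, this is of order $K^{1-a}$.

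Let $\rho$ be differentiable, convex and strictly increasing on $[0,\infty)$, with $\rho(0)=0$. The $\rho$-dispersion operator of a law $\mathsf P$ around $\mu$ minimizes

$$E_{\mathsf P}[\rho\{\|\mathscr P(X;\mu)-\mathscr R\|_{\rm HS}\}-\rho\{\|\mathscr P(X;\mu)\|_{\rm HS}\}]$$

over Hilbert–Schmidt operators $\mathscr R$. The choice $\rho(u)=u^2$ gives the covariance, and $\rho(u)=u$ gives the spatial dispersion. All proofs are in the Appendix.

**Proposition 1.** *Let $\mathsf P_0$ have no atoms, sign-symmetric coefficients and all $\lambda_j>0$, and let $\rho'(u)=O(u)$ as $u\to\infty$. For any $\varepsilon\in(0,1)$ and $b>0$, there are a law $\mathsf Q$, symmetric about $\mu_0$ and supported within distance $b$ of it, and a constant $c>0$ with the following property. For every $K$, the span $L$ of any $K$ leading eigenfunctions of the $\rho$-dispersion operator of $(1-\varepsilon)\mathsf P_0+\varepsilon\mathsf Q$ around $\mu_0$ satisfies*

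$$e(L,\mu_0)\ \ge\sum_{j\ {\rm odd}}\lambda_j\,1\Big\{\lambda_j<\frac{c}{K\log^2(K+1)}\Big\}.$$

*In particular, if $\lambda_j\asymp j^{-a}$, then $e(L,\mu_0)\ge c'\{K\log^2(K+1)\}^{(1-a)/a}$ for some $c'>0$.*

Thus the error cannot be guaranteed to decay as fast as $1/K$, however large $a$ is. The centre is not at fault, since the contaminated law is symmetric about $\mu_0$. The reason is that the score is normalized by the size of the whole tensor. A small but genuine component then has a small score, and is outweighed by rare curves that put all their energy in one direction.

### 2·2. *Trace dispersion operators*

For a self-adjoint trace-class operator $\mathscr B$ with positive and negative parts $\mathscr B_+$ and $\mathscr B_-$, and an integer $K\ge2$, let

$$\Phi_K(\mathscr B)=(1-K^{-1})\operatorname{tr}\mathscr B_++K^{-1}\operatorname{tr}\mathscr B_-.$$

This is the check function of Koenker & Bassett (1978) applied to the spectrum, and $2\Phi_2$ is the trace norm. Smooth spectral losses were used for covariance estimation by Minsker & Wei (2020), and medians in other matrix norms were considered by Bruce (n.d.). We define a *trace dispersion operator of order $K$* around $\mu$ to be a minimizer, over nonnegative trace-class $\mathscr R$, of

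$$M_K(\mathsf P;\mathscr R,\mu)=E_{\mathsf P}[\Phi_K\{\mathscr P(X;\mu)-\mathscr R\}-\Phi_K\{\mathscr P(X;\mu)\}].$$

The operator $x\otimes x-\mathscr R$ is nonpositive on the orthogonal complement of $x$, so it has at most one positive eigenvalue. Denote this by $\tau(x,\mathscr R)$, with the value zero if there is none. Then

$$\tau(x,\mathscr R)=\sup_{\|u\|\le1}\{\langle u,x\rangle^2-\langle u,\mathscr Ru\rangle\}=\inf\{s>0:\langle x,(\mathscr R+s\mathscr I)^{-1}x\rangle\le1\}. \tag{2}$$

Since $\Phi_K(\mathscr B)=\operatorname{tr}\mathscr B_+-K^{-1}\operatorname{tr}\mathscr B$, we have

$$M_K(\mathsf P;\mathscr R,\mu)=K^{-1}\operatorname{tr}\mathscr R+E_{\mathsf P}\{\tau(X-\mu,\mathscr R)-\|X-\mu\|^2\}. \tag{3}$$

The objective is convex. It is finite without moment assumptions, because $0\le\|x\|^2-\tau(x,\mathscr R)\le\min(\|x\|^2,\operatorname{tr}\mathscr R)$.

When $\tau=\tau(x,\mathscr R)>0$, the corresponding unit eigenvector is

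$$v(x)=\frac{\tau(\mathscr R+\tau\mathscr I)^{-1}x}{\|\tau(\mathscr R+\tau\mathscr I)^{-1}x\|}. \tag{4}$$

We put $v(x)=0$ when $\tau=0$. The numerator in (4) is the residual of a ridge fit to $x$. The score therefore records the direction of what has not been explained, however small that part may be.

**Proposition 2.** *For every $\mathsf P$, $\mu$ and $K$, trace dispersion operators exist, and exactly one of them has the smallest Hilbert–Schmidt norm. Every one of them has rank at most $K$ and satisfies*

$$E_{\mathsf P}\{v(X-\mu)\otimes v(X-\mu)\}\preceq K^{-1}\mathscr I. \tag{5}$$

A comparable rank bound occurs for the square-root nuclear norm estimator of Klopp (2011). Condition (5) resembles the radial isotropy of Forster (2002), which underlies the work of Hardt & Moitra (2013). There a single linear map is applied to all points, whereas the map in (4) changes from curve to curve. This is the main difficulty in what follows.

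In the absence of contamination the new operator has the expected eigenfunctions.

**Proposition 3.** *Let $\mathsf P_0$ have sign-symmetric coefficients and all $\lambda_j>0$. Its trace dispersion operator of smallest norm around $\mu_0$ has the form $\sum_j\delta_j\varphi_j\otimes\varphi_j$. If moreover $\beta_j=\xi Z_j$, where the $Z_j$ are independent standard normal variables and $\xi>0$ is independent of them, then $\lambda_j>\lambda_k$ implies $\delta_j\ge\delta_k$.*

### 2·3. *The approximation theorem*

For a nonnegative trace-class operator $\mathscr A$, let

$$q_{\mathscr A}(x)=\langle x,(\mathscr I+\mathscr A)^{-1}x\rangle=\min_{y\in\mathcal H}(\|x-\mathscr A^{1/2}y\|^2+\|y\|^2),\qquad \ell(\mathscr A)=\log\det(\mathscr I+\mathscr A).$$

The first quantity is the penalized residual sum of squares of a roughness-penalty smoother, and the second measures the complexity of that smoother. The main result is the following.

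**Theorem 1.** *Let $\mathsf P$ be any law on $\mathcal H$, let $\mu\in\mathcal H$, and let $L$ be the range of any trace dispersion operator of order $K$ of $\mathsf P$ around $\mu$. Put $d(x)=\operatorname{dist}(x-\mu,L)$. For every nonnegative trace-class $\mathscr A$,*

$$E_{\mathsf P}\Big[\Big\{1-\frac{q_{\mathscr A}(X-\mu)}{d(X)^2}\Big\}_+^2\Big]\le\frac{26\,\ell(\mathscr A)}{K}, \tag{6}$$

*where the integrand is zero if $d(X)=0$. Consequently, for every $\eta>0$,*

$$\mathsf P\{d(X)^2>(1+\eta)\,q_{\mathscr A}(X-\mu)\}\le26(1+\eta^{-1})^2\,\ell(\mathscr A)/K. \tag{7}$$

The subspace $L$ does not depend on $\mathscr A$, and no curves have been designated as outliers. Any smoother whose complexity is small relative to $K$ can do appreciably better than $L$ only on a small fraction of the curves. A statement of this form resembles approximate stability in committee selection, for which Jiang et al. (2020) prove a general existence theorem. Here the subspace is produced by one convex programme.

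**Corollary 1.** *In the setting of Theorem 1, let $V$ be a subspace of dimension $k$ and let $0<\theta<1$. Then*

$$\mathsf P\{d(X)^2>2\operatorname{dist}(X-\mu,V)^2+2\theta\|X-\mu\|^2\}\le104\,k\log(1/\theta)/K. \tag{8}$$

*For any orthonormal basis $\{e_j\}$, any $s>0$ and any $r\ge1$,*

$$\mathsf P\Big\{d(X)^2>2r^{-2s}\sum_jj^{2s}\langle X-\mu,e_j\rangle^2\Big\}\le208\,sr/K. \tag{9}$$

Take $r$ to be a small multiple of $K$ in (9). Apart from a small fraction, the curves that have $s$ derivatives in a given basis are then approximated at the rate $K^{-2s}$, however rough the other curves are.

No subspace of dimension $K$ can improve on the order $\ell(\mathscr A)/K$ in (6) for all $\mathscr A$. Indeed, let $\mathsf P$ be uniform on $4K$ orthonormal vectors and let $\mu=0$. At least $2K$ of the vectors have squared distance at least $1/2$ from the subspace. If $V$ is spanned by $k$ of these and $\mathscr A=3\pi_V$, the left-hand side of (6) is at least $k/(16K)$, while $\ell(\mathscr A)=k\log4$. The logarithm in (8) is also needed for our operator.

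**Proposition 4.** *For every $K\ge2$, there are a line $V$ through the origin and a symmetric law with $\mathsf P(V\setminus\{0\})\ge1/8$ such that the range $L$ of every trace dispersion operator of order $K$ around zero satisfies $\operatorname{dist}(x,L)^2\ge3\cdot4^{-K}\|x\|^2$ for all $x\in V$.*

## 3. Contaminated populations and samples

We now return to the mean squared error of the typical curves. Assume that, under $\mathsf P_0$,

$$E\{(t+\langle u,X\rangle)^4\}\le\kappa\,[E\{(t+\langle u,X\rangle)^2\}]^2\qquad(t\in\mathbb R,\ u\in\mathcal H). \tag{10}$$

This holds with $\kappa=3$ for Gaussian laws, and with some finite $\kappa$ whenever the $\beta_j$ are independent with bounded fourth moments. No symmetry is required. For $\theta>0$ define

$$D(\theta)=\sum_j\min(\lambda_j,\theta),\qquad H(\theta,\mu)=\sum_{j:\lambda_j>\theta}\log\frac{\lambda_j}{\theta}+\log\Big(1+\frac{\|\mu-\mu_0\|^2}{\theta}\Big).$$

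For a Gaussian law, $D(\theta)$ is the least mean squared distortion attainable at the information rate $H(\theta,\mu_0)/2$ (Kolmogorov, 1956). The error of the centre enters only through a logarithm.

**Theorem 2.** *Let $\mathsf P_0$ satisfy (10), and fix $\theta>0$.*

*(a) Let $\mathsf P=p\mathsf P_0+(1-p)\mathsf Q$, where $0<p\le1$ and $\mathsf Q$ is arbitrary. Let $L$ be the range of a trace dispersion operator of order $K$ of $\mathsf P$ around $\mu$. If $\eta=\{26\kappa H(\theta,\mu)/(pK)\}^{1/2}<1$, then*

$$e(L,\mu)\le\frac{D(\theta)+\theta}{1-\eta}.$$

*(b) There are absolute constants $c_1,c_2>0$ for which the following holds. Let a dataset of $n$ curves contain $m$ independent draws from $\mathsf P_0$, the other curves being arbitrary and possibly dependent on these. Let $\hat\mu$ be any function of the data, and let $\hat L$ be the range of an empirical trace dispersion operator of order $K$ around $\hat\mu$. Suppose that $1+\#\{j:\lambda_j>\theta\}\le c_1m/\kappa^2$. Then, with probability at least $1-2\exp(-c_1m/\kappa^2)$,*

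$$H(\theta,\hat\mu)\le\frac{c_1mK}{\kappa n}\quad\text{implies}\quad e(\hat L,\hat\mu)\le c_2\kappa^2\{D(\theta)+\theta\}.$$

**Corollary 2.** *Assume (10), and let $\lambda_j\le Bj^{-a}$ with $a>1$. There is a constant $c$, depending only on $a$ and $\kappa$, such that in the setting of Theorem 2(a),*

$$e(L,\mu)\le cB(pK)^{1-a}$$

*for every $K$, provided that $\|\mu-\mu_0\|^2\le B$. In the setting of Theorem 2(b), let $m\ge pn$ and $K\le n$. With probability at least $1-2\exp(-c_1m/\kappa^2)$, the same bound holds for $e(\hat L,\hat\mu)$ whenever $\|\hat\mu-\mu_0\|^2\le B$.*

When $\lambda_j\asymp j^{-a}$, this is the order achieved by the true Karhunen–Loève basis of $\mathsf P_0$. No eigenvalue gaps are needed, and neither $a$ nor $p$ is used in computing the subspace. The condition on the centre is mild, since any fixed centre satisfies it once $B$ is enlarged. So does the spatial median when $p>1/2$: by the triangle inequality, its distance from $\mu_0$ is at most $2p(2p-1)^{-1}E_{\mathsf P_0}(\|X-\mu_0\|)$, and the empirical analogue also holds.

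## 4. An illustration: polynomial and geometric spectra

The simulations of Kraus & Panaretos (2012) use ten terms of sequences such as $j^{-3}$ and $3^{-j}$. We consider Gaussian processes with these spectra continued indefinitely, and a fixed positive proportion of contamination.

For $\lambda_j=j^{-3}$, the Karhunen–Loève error is of order $K^{-2}$. Under the contamination of Proposition 1, the spatial dispersion has an error of at least order $(K\log^2K)^{-2/3}$. The trace dispersion has an error of order $K^{-2}$ under every contamination. To reach an accuracy $\delta$ it needs a dimension of order $\delta^{-1/2}$, whereas the spatial dispersion can need order $\delta^{-3/2}$, up to logarithms.

For $\lambda_j=3^{-j}$, Proposition 1 gives a lower bound of order $(K\log^2K)^{-1}$. At $\theta=3^{-r}$ we have $H=O(r^2)$ and $D=O(r3^{-r})$, so Theorem 2(a) gives an upper bound of order $\exp(-cK^{1/2})$ for the trace dispersion. This beats every power of $K$, but falls short of the uncontaminated rate $3^{-K}$.

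These are comparisons of rates, and the constants are too conservative to guide the choice of $K$ in small samples. They also concern only the range, which may contain directions contributed by the atypical curves. The eigenvalues are not highly resistant: for data on a line, the operator reduces to the $1-1/K$ quantile of $\|X-\mu\|^2$. Its role is to reduce the problem to at most $K$ dimensions while retaining the typical curves, after which resistant multivariate methods can be applied.

## Appendix

### *Computation*

Let $y_1,\dots,y_n$ be the centred curves. By (2) and (3), the empirical operator solves the semidefinite programme

$$\text{minimize }\ K^{-1}\operatorname{tr}\mathscr R+n^{-1}\sum_i\tau_i\quad\text{subject to}\quad\mathscr R\succeq0,\ \ \tau_i\ge0,\ \ \mathscr R+\tau_i\mathscr I\succeq y_i\otimes y_i.$$

Compressing $\mathscr R$ to the span of the $y_i$ preserves feasibility, and lowers the trace unless $\mathscr R$ is already supported there. The programme therefore involves matrices of order at most $n$, and depends on the data only through their inner products.

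### *Proofs for §§ 2·1 and 2·2*

Throughout we translate the centre to zero and write $x_j=\langle x,\varphi_j\rangle$.

*Proof of Proposition 1.* Let $\mathsf Q$ be the law of $U\varphi_{2J}$, where $U$ is uniform on $[-b,b]$ and, independently, $J=j$ with probability $p_j\propto\{j\log^2(j+1)\}^{-1}$. The mixture $\mathsf P$ has no atoms and has finite second moments, so the objective is finite. Since $\mathsf P$ is not concentrated on a line or on four points, the minimizer $\mathscr R$ exists and is unique (Kraus & Panaretos, 2012, Proposition 1). By uniqueness it commutes with the change of sign of any coordinate. Hence $\mathscr R=\sum_j\delta_j\varphi_j\otimes\varphi_j$.

Put $\Delta=\|X\otimes X-\mathscr R\|_{\rm HS}$, which is almost surely positive, and $w=\rho'(\Delta)/\Delta$. Differentiating in $\delta_j$, with dominating function $\rho'(\Delta+1)$, gives

$$E_{\mathsf P}\{w(X_j^2-\delta_j)\}=0.$$

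As $w>0$ and $X_j$ is not almost surely zero, every $\delta_j$ is positive. Thus $\mathscr R$ is at a positive distance from the operators of rank at most one, and $\Delta$ is bounded away from zero. It follows that $w$ is bounded above. On the support of $\mathsf Q$, $\Delta$ is also bounded above, so there $w$ is bounded away from zero.

From $\delta_j=E(wX_j^2)/E(w)$ we obtain constants $b_1,b_2>0$ such that $\delta_j\le b_1\lambda_j$ for odd $j$, and $\delta_{2i}\ge b_2p_i$ for all $i$. If $j$ is odd and $b_1\lambda_j<b_2p_K$, then $\delta_2,\delta_4,\dots,\delta_{2K}$ all exceed $\delta_j$. Such a $\varphi_j$ is orthogonal to $L$ and contributes $\lambda_j$ to the error. When $\lambda_j\asymp j^{-a}$, this applies to all odd $j$ beyond a constant multiple of $\{K\log^2(K+1)\}^{1/a}$, and summation gives the last claim. □

*Proof of Proposition 2.* By (3),

$$M_K\ge K^{-1}\operatorname{tr}\mathscr R-E\{\min(\|X\|^2,\operatorname{tr}\mathscr R)\}.$$

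The expectation is $o(\operatorname{tr}\mathscr R)$ as $\operatorname{tr}\mathscr R\to\infty$, by dominated convergence. A minimizing sequence therefore has bounded trace, and a subsequence converges weakly in the Hilbert–Schmidt space. On nonnegative operators, both the trace and $\tau(x,\cdot)$ are suprema of weakly continuous functions. Fatou's lemma shows that the limit is a minimizer. The same argument shows that the convex set of minimizers is closed, so it has a unique element of smallest norm.

Let $\mathscr R$ be a minimizer, and let $V$ be spanned by $k$ orthonormal eigenfunctions with positive eigenvalues. For small $s>0$, the operator $\mathscr R-s\pi_V$ is nonnegative, and $\tau(x,\mathscr R-s\pi_V)\le\tau(x,\mathscr R)+s$ by (2). This perturbation raises the objective by at most $s(1-k/K)$. Hence $k\le K$.

Finally, consider $\mathscr R+s\,u\otimes u$ for a unit vector $u$ and $s\downarrow0$. If $\tau(x,\mathscr R)=0$, it remains zero. Otherwise it is a simple isolated eigenvalue, with derivative $-\langle u,v(x)\rangle^2$. The difference quotients are bounded by one, so minimality gives $K^{-1}-E\{\langle u,v(X)\rangle^2\}\ge0$. This is (5). □

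*Proof of Proposition 3.* The minimizer of smallest norm commutes with every orthogonal map that preserves the law, so it is diagonal.

Suppose that $\lambda_j>\lambda_k$ but $\delta_j<\delta_k$. Let $x'$ and $\mathscr R'$ be obtained from $x$ and $\mathscr R$ by interchanging coordinates $j$ and $k$. The function

$$F(x)=\tau(x,\mathscr R)-\tau(x,\mathscr R')=\tau(x,\mathscr R)-\tau(x',\mathscr R)$$

is bounded, and $F(x')=-F(x)$. If $|x_j|>|x_k|$, then $\sum_ix_i^2/(\delta_i+s)>\sum_ix_i'^2/(\delta_i+s)$ for every $s>0$. By (2), $F(x)\ge0$ on this set, with strict inequality when $|x_j|$ is large.

Conditionally on $\xi$ and the other coordinates, the normal density of $(X_j,X_k)$ is strictly larger at $(x_j,x_k)$ than at $(x_k,x_j)$ on the same set. Thus $E\{F(X)\}>0$. Since $\operatorname{tr}\mathscr R'=\operatorname{tr}\mathscr R$, this contradicts the minimality of $\mathscr R$. □

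### *Proofs for § 2·3*

We follow the whole path of ridge residuals, and charge its movement to the growth of a log-determinant. A potential of this kind is used to bound online leverage scores by Cohen et al. (2016). Fix a nonnegative $\mathscr R$ of finite rank and a nonnegative trace-class $\mathscr A$. For $t\in\mathbb R$, define

$$\mathscr M_t=e^t(\mathscr R+e^t\mathscr I)^{-1},\qquad\mathscr N_t=\mathscr I-\mathscr M_t,\qquad\Pi_t=\mathscr I-(\mathscr I+\mathscr M_t\mathscr A\mathscr M_t)^{-1}.$$

All three operators lie between $0$ and $\mathscr I$.

**Lemma A1.** *Let $v$ be a random element with $\|v\|\in\{0,1\}$ and $E(v\otimes v)\preceq K^{-1}\mathscr I$. Then*

$$E\Big(\sup_t\langle v,\Pi_tv\rangle^2\Big)\le26\,\ell(\mathscr A)/K.$$

*Proof.* We omit the subscript $t$ and denote derivatives by dots. Put $\mathscr Z=\mathscr M\mathscr A\mathscr M$. Since $\mathscr M$ and $\mathscr N$ commute and $\dot{\mathscr M}=\mathscr M\mathscr N$, we have $\dot{\mathscr Z}=\mathscr N\mathscr Z+\mathscr Z\mathscr N$ in trace norm. Therefore

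$$\dot\Pi=(\mathscr I-\Pi)\mathscr N\Pi+\Pi\mathscr N(\mathscr I-\Pi),\qquad\frac{\rm d}{{\rm d}t}\log\det(\mathscr I+\mathscr Z)=2\operatorname{tr}(\mathscr N\Pi). \tag{A1}$$

As $t\to\infty$, $\mathscr M_t$ tends in norm to $\mathscr I$. As $t\to-\infty$, it tends in norm to the projection $\mathscr M_-$ on the kernel of $\mathscr R$. Let $\Pi_-$ be the corresponding limit of $\Pi_t$, and put $\ell=\ell(\mathscr A)$ and $\ell_-=\ell(\mathscr M_-\mathscr A\mathscr M_-)$. Integration of (A1), and the inequality $z/(1+z)\le\log(1+z)$, give

$$\int_{\mathbb R}\operatorname{tr}(\mathscr N\Pi)\,{\rm d}t=(\ell-\ell_-)/2,\qquad\operatorname{tr}\Pi_-\le\ell_-\le\ell. \tag{A2}$$

Split $v=\mathscr Mv+\mathscr Nv$, and set

$$g(t)=\langle\mathscr Mv,\Pi\mathscr Mv\rangle,\qquad h(t)=\langle\mathscr Nv,\Pi\mathscr Nv\rangle.$$

The triangle inequality gives

$$\langle v,\Pi v\rangle^{1/2}\le g^{1/2}+h^{1/2}. \tag{A3}$$

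We first bound $h$. For any $y$, (A1) and polarization give

$$\langle y,\dot\Pi y\rangle=\tfrac12\{\langle y,\mathscr Ny\rangle-\langle(\mathscr I-2\Pi)y,\mathscr N(\mathscr I-2\Pi)y\rangle\}.$$

Both inner products on the right lie in $[0,\|y\|^2]$, so the operator norm of $\dot\Pi$ is at most $1/2$. That of $\dot{\mathscr N}=-\mathscr M\mathscr N$ is at most $1/4$. Hence $|\dot h|\le1$. A nonnegative function on $\mathbb R$ with Lipschitz constant one satisfies $\sup h^2\le\int h$. Using $\mathscr N^2\preceq\mathscr N$ and (A2), we get

$$E(\sup h^2)\le K^{-1}\int\operatorname{tr}(\mathscr N\Pi\mathscr N)\,{\rm d}t\le\ell/(2K). \tag{A4}$$

To bound $g$, we may assume that $\|v\|=1$. Put $y=\mathscr Mv$ and $b=\|\mathscr M_-v\|$. Then $\dot y=\mathscr Ny$, so the derivative of $\|y\|^2$ is $2\|\mathscr N^{1/2}y\|^2$, and

$$\int\|\mathscr N^{1/2}y\|^2\,{\rm d}t=(1-b^2)/2.$$

By (A1),

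$$\dot g=4\langle y,\mathscr N\Pi y\rangle-2\langle\Pi y,\mathscr N\Pi y\rangle\le4\|\mathscr N^{1/2}y\|\,\|\mathscr N^{1/2}\Pi y\|.$$

Write $S=\|\Pi_-\mathscr M_-v\|^2$ and $T=\int\|\mathscr N^{1/2}\Pi\mathscr Mv\|^2\,{\rm d}t$. We have $g(-\infty)\le bS^{1/2}$. Two applications of the Cauchy–Schwarz inequality give

$$\sup g\le bS^{1/2}+(1-b^2)^{1/2}(8T)^{1/2}\le(S+8T)^{1/2}.$$

The assumption on $v$ implies that $E(\|\mathscr Bv\|^2)\le K^{-1}\|\mathscr B\|_{\rm HS}^2$ for any fixed $\mathscr B$. Since $\mathscr M$ is a contraction and $\Pi^2\preceq\Pi$, (A2) gives $E(S)\le\ell_-/K$ and $E(T)\le(\ell-\ell_-)/(2K)$. Thus

$$E(\sup g^2)\le4\ell/K. \tag{A5}$$

Apply Minkowski's inequality in $L^4$ to (A3), and use (A4) and (A5). The result follows because $(4^{1/4}+2^{-1/4})^4<26$. □

*Proof of Theorem 1.* By Proposition 2, the lemma applies to the trace dispersion operator $\mathscr R$ and to $v=v(X)$.

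Take $x$ with $d(x)>0$. If $\tau(x,\mathscr R)$ were zero, then $x\otimes x\preceq\mathscr R$, and $x$ would lie in $L$. We may therefore put $t=\log\tau(x,\mathscr R)$ and $z=\mathscr M_tx$. By (4), $v(x)=z/\|z\|$. Since $x-z=\mathscr N_tx\in L$, we have $\|z\|\ge d(x)$.

We use the variational formula

$$q_{\mathscr A}(x)=\sup_u\{2\langle u,x\rangle-\|u\|^2-\langle u,\mathscr Au\rangle\}. \tag{A6}$$

Apply it with $\mathscr M_t\mathscr A\mathscr M_t$ in place of $\mathscr A$, and note that $\|u\|\ge\|\mathscr M_tu\|$. This gives

$$\langle z,(\mathscr I-\Pi_t)z\rangle=\sup_u\{2\langle\mathscr M_tu,x\rangle-\|u\|^2-\langle\mathscr M_tu,\mathscr A\mathscr M_tu\rangle\}\le q_{\mathscr A}(x).$$

Consequently

$$1-\frac{q_{\mathscr A}(x)}{d(x)^2}\le1-\frac{q_{\mathscr A}(x)}{\|z\|^2}\le\langle v(x),\Pi_tv(x)\rangle.$$

Lemma A1 now gives (6), and Markov's inequality gives (7). □

*Proof of Corollary 1.* Use (7) with $\eta=1$. For (8), take $\mathscr A=(\theta^{-1}-1)\pi_V$. Then $q_{\mathscr A}(x)=\operatorname{dist}(x,V)^2+\theta\|\pi_Vx\|^2$ and $\ell(\mathscr A)=k\log(1/\theta)$. For (9), take $\mathscr A=\sum_j\{(r/j)^{2s}-1\}_+\,e_j\otimes e_j$. Then $q_{\mathscr A}(x)\le r^{-2s}\sum_jj^{2s}\langle x,e_j\rangle^2$, and $\ell(\mathscr A)=2s\sum_{j\le r}\log(r/j)\le2sr$. □

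*Proof of Proposition 4.* Let $f_1,\dots,f_K$ be orthonormal, let $L_0$ be the span of $f_1,\dots,f_{K-1}$, and let $V$ be the line through $u=\sum_{i\le K}2^{-i}f_i$. For small $\varepsilon>0$, put $\mathscr R=\sum_{i<K}\varepsilon^{2i}f_i\otimes f_i$. By (2), for each $j\le K$ there is a positive multiple $x^{(j)}$ of $u$ with $\tau(x^{(j)},\mathscr R)=\varepsilon^{2j-1}$.

As $\varepsilon\to0$, the vector $v_j=v(x^{(j)})$ tends to the unit vector proportional to $\sum_{i\ge j}2^{-i}f_i$. Its $i$th coordinate lies between $0$ and $2^{j-i}1(i\ge j)$. The matrix of these upper bounds has norm less than two. For small $\varepsilon$, therefore, $\sum_jv_j\otimes v_j\preceq4(\pi_{L_0}+f_K\otimes f_K)$.

Put $\mathscr S=K^{-1}(\pi_{L_0}+\tfrac12f_K\otimes f_K)$. The operator $\mathscr S-(8K)^{-1}\sum_jv_j\otimes v_j$ is nonnegative; let its spectral decomposition be $\sum_ia_iw_i\otimes w_i$. Assign mass $1/(8K)$ to each $x^{(j)}$. Assign mass $a_i$ to the positive multiple of $(\mathscr R+\mathscr I)w_i$ at which $\tau=1$, where $v=w_i$ by (4). Put the remaining mass $1/(2K)$ at zero, and symmetrize. The resulting law has $E(v\otimes v)=\mathscr S$.

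By (2), $\tau(x,\mathscr R')\ge\tau(x,\mathscr R)-\langle v(x),(\mathscr R'-\mathscr R)v(x)\rangle$ for every nonnegative trace-class $\mathscr R'$. Hence

$$M_K(\mathsf P;\mathscr R',0)-M_K(\mathsf P;\mathscr R,0)\ge\operatorname{tr}\{(K^{-1}\mathscr I-\mathscr S)(\mathscr R'-\mathscr R)\}=\operatorname{tr}\{(K^{-1}\mathscr I-\mathscr S)\mathscr R'\}.$$

The right-hand side is positive unless the range of $\mathscr R'$ lies in $L_0$. So every minimizer has its range in $L_0$. Finally, $\operatorname{dist}(u,L_0)^2=4^{-K}$ and $\|u\|^2<1/3$. □

### *Proofs for § 3*

Translate $\mu_0$ to zero, and let $b=-\mu$, or $b=-\hat\mu$ in the sample case. Define

$$\mathscr A_0=\sum_j(\lambda_j/\theta-1)_+\,\varphi_j\otimes\varphi_j,\qquad\mathscr A=\mathscr A_0+\theta^{-1}b\otimes b,$$

and write $q_0=q_{\mathscr A_0}$. Then $E_{\mathsf P_0}\{q_0(X)\}=D(\theta)$, and

$$q_{\mathscr A}(x+b)\le q_0(x)+\theta,\qquad\ell(\mathscr A)=\ell(\mathscr A_0)+\log\{1+q_0(b)/\theta\}\le H(\theta,-b). \tag{A7}$$

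The first inequality follows from (A6) and $2\langle u,b\rangle-\theta^{-1}\langle u,b\rangle^2\le\theta$. The equality is the determinant formula for a rank-one update.

*Proof of Theorem 2(a).* Let $f=\{1-q_{\mathscr A}(X+b)/d(X)^2\}_+$, so that $d(X)^2\le q_{\mathscr A}(X+b)+f\,d(X)^2$. Since $p\mathsf P_0\le\mathsf P$, Theorem 1 gives $E_{\mathsf P_0}(f^2)\le26H(\theta,\mu)/(pK)$.

Expand $d(X)^2$ in an orthonormal basis of $L^\perp$. Minkowski's inequality and (10) give $E_{\mathsf P_0}\{d(X)^4\}\le\kappa\,e(L,\mu)^2$. By the Cauchy–Schwarz inequality and (A7),

$$e(L,\mu)\le D(\theta)+\theta+\eta\,e(L,\mu).$$

As $e(L,\mu)$ is finite, the claim follows. □

*Proof of Theorem 2(b).* We combine Theorem 1 with the small-ball method of Koltchinskii & Mendelson (2015). Let $X_1,\dots,X_m$ be the draws from $\mathsf P_0$. Let $V$ be the span of the $k$ eigenfunctions with $\lambda_j>\theta$.

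For $t\in\mathbb R$ and $u\in V$, write $\sigma^2(t,u)=E_{\mathsf P_0}\{(t+\langle u,X\rangle)^2\}$. By (10) and the Paley–Zygmund inequality, the set

$$\{x:(t+\langle u,x\rangle)^2\ge\sigma^2(t,u)/2\}$$

has probability at least $1/(4\kappa)$. These sets are unions of two half-spaces determined by $\pi_Vx$, so they form a class of Vapnik–Chervonenkis dimension $O(k+1)$. The expected supremum of the difference between empirical and true probabilities over such a class is at most an absolute constant times $\{(k+1)/m\}^{1/2}$ (Vershynin, 2018, Theorem 8.3.23).

Choose $c_1$ small enough. The bounded differences inequality shows that, except with probability $\exp(-c_1m/\kappa^2)$, each of these sets contains at least $3m/(16\kappa)$ of the $X_i$. The inequalities of Markov and Hoeffding show that, except with the same probability, at most $m/(16\kappa)$ of the $X_i$ have $q_0(X_i)>32\kappa D(\theta)$. The rest of the argument is deterministic, and takes place on the intersection of these two events.

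Apply (7), with $\eta=1$, to the empirical law of all $n$ curves. If $H(\theta,\hat\mu)\le c_1mK/(\kappa n)$ and $104c_1\le1/16$, then at most $m/(16\kappa)$ curves have $d(x)^2>2q_{\mathscr A}(x+b)$. Let $I$ be the set of $i\le m$ for which

$$d(X_i)^2\le2q_{\mathscr A}(X_i+b),\qquad q_0(X_i)\le32\kappa D(\theta).$$

At most $m/(8\kappa)$ indices are excluded. For all $t$ and $u\in V$, therefore,

$$\sigma^2(t,u)\le\frac{32\kappa}{m}\sum_{i\in I}(t+\langle u,X_i\rangle)^2.$$

Take $t=\langle e_j,b\rangle$ and $u=\pi_Ve_j$, where $\{e_j\}$ is an orthonormal basis of $\hat L^\perp$, and sum over $j$. This yields

$$E_{\mathsf P_0}\{\operatorname{dist}(b+\pi_VX,\hat L)^2\}\le32\kappa\max_{i\in I}\operatorname{dist}(b+\pi_VX_i,\hat L)^2.$$

Since $\|x-\pi_Vx\|^2\le q_0(x)$, (A7) shows that, for $i\in I$,

$$\operatorname{dist}(b+\pi_VX_i,\hat L)^2\le2d(X_i)^2+2q_0(X_i)\le6q_0(X_i)+4\theta\le192\kappa\{D(\theta)+\theta\}.$$

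Finally, $X-\pi_VX$ has mean zero, is uncorrelated with $\pi_VX$, and has mean squared norm at most $D(\theta)$. Adding its contribution proves the claim with $c_2=6145$. □

*Proof of Corollary 2.* Let $\theta=Br^{-a}$ with $r\ge1$. At most $r$ eigenvalues exceed $\theta$. Comparison of sums with integrals gives

$$H(\theta,\mu)\le ar+\log(1+r^a)\le2ar,\qquad D(\theta)+\theta\le\frac{2a-1}{a-1}\,Br^{1-a}.$$

In part (a) of Theorem 2, take $r=pK/(208a\kappa)$, so that $\eta\le1/2$. In part (b), take $r=c_1pK/(2a\kappa^2)$, which satisfies both conditions there because $pK\le m$ and $\kappa\ge1$. If the chosen $r$ is less than one, the result follows from the trivial bound $e(L,\mu)\le\sum_j\lambda_j+B\le B(2a-1)/(a-1)$. □

## References

Bali, J. L., Boente, G., Tyler, D. E. & Wang, J.-L. (2011). Robust functional principal components: A projection-pursuit approach. *Ann. Statist.* **39**, 2852–82.

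Bhaskara, A. & Kumar, S. (2018). Low rank approximation in the presence of outliers. arXiv:1804.10696.

Boente, G. & Salibian-Barrera, M. (2015). S-estimators for functional principal component analysis. *J. Am. Statist. Assoc.* **110**, 1100–11.

Bruce, D. (n.d.). A multivariate median in Banach spaces and applications to robust PCA. Undergraduate research report, supervised by R. Vershynin.

Cardot, H. & Godichon-Baggioni, A. (2017). Fast estimation of the median covariation matrix with application to online robust principal components analysis. *Test* **26**, 461–80.

Cohen, M. B., Musco, C. & Pachocki, J. (2016). Online row sampling. arXiv:1604.05448.

Deshpande, A. & Pratap, R. (2020). Subspace approximation with outliers. arXiv:2006.16573.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comp. Syst. Sci.* **65**, 612–25.

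Gervini, D. (2008). Robust functional estimation using the median and spherical principal components. *Biometrika* **95**, 587–600.

Godichon-Baggioni, A. & Robin, S. (2022). A robust model-based clustering based on the geometric median and the median covariation matrix. arXiv:2211.08131.

Hardt, M. & Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. In *Proc. 26th Conf. Learning Theory*, pp. 354–75.

Jiang, Z., Munagala, K. & Wang, K. (2020). Approximately stable committee selection. In *Proc. 52nd ACM Symp. Theory of Computing*, pp. 463–72.

Klopp, O. (2011). High dimensional matrix estimation with unknown variance of the noise. arXiv:1112.3055.

Koenker, R. & Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Kolmogorov, A. N. (1956). On the Shannon theory of information transmission in the case of continuous signals. *IRE Trans. Info. Theory* **2**, 102–8.

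Koltchinskii, V. & Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, 12991–3008.

Kraus, D. & Panaretos, V. M. (2012). Dispersion operators and resistant second-order functional data analysis. *Biometrika* **99**, 813–32.

Lerman, G., McCoy, M. B., Tropp, J. A. & Zhang, T. (2015). Robust computation of linear models by convex relaxation. *Found. Comp. Math.* **15**, 363–410.

Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T. & Cohen, K. L. (1999). Robust principal component analysis for functional data. *Test* **8**, 1–73.

Minsker, S. & Wei, X. (2020). Robust modifications of U-statistics and applications to covariance estimation problems. *Bernoulli* **26**, 694–727.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Zhang, T. (2016). Robust subspace recovery by Tyler's M-estimator. *Info. Infer.* **5**, 1–21.

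Zhang, T. & Lerman, G. (2014). A novel M-estimator for robust PCA. *J. Mach. Learn. Res.* **15**, 749–808.
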